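\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tS}{\widetilde{S}}

\title{Stabilizability without admissibility for linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exponential stabilization, by possibly unbounded feedback, in a Hilbert space where the open-loop system may be ill-posed. For semigroups that are quasi-contractive in some equivalent Hilbert norm, we prove that stabilizability is equivalent to a multiplier inequality, and also to the existence of a contracting open-loop law that is linear in the initial state. Neither admissibility nor analyticity is assumed. It follows that every stabilizable skew-adjoint system is rapidly stabilizable. A counterexample shows that the Hautus test, and even null controllability along continuous trajectories, no longer imply stabilizability. As applications, on smooth bounded domains of dimension at least two, we obtain arbitrary decay rates for the wave equation in $H^1\times L^2$ with Neumann control on the whole boundary, and for the Schr\"odinger equation in $L^2$ with Dirichlet control whenever it is exactly controllable in $H^{-1}$.
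\end{abstract}

\section{Introduction and main results}

\paragraph{Notations.}
All Hilbert spaces are complex and separable. Norms and inner products without subscript are those of the state space $X$. We write $\cL(Y;Z)$ for the bounded operators from $Y$ to $Z$, $\mathbb{R}^+:=(0,+\infty)$ and $\mathbb{C}^+_a:=\{\lambda\in\mathbb{C}:\re\lambda>a\}$. A self-adjoint $W\in\cL(X)$ is \emph{coercive} if $W\geq cI$ for some $c>0$. Given the control space $U$, we put $\cU:=L^2(\mathbb{R}^+;U)$, and $R_\tau$ is the right shift by $\tau\geq0$ on $\cU$, with zero filling. The constant $C$ may change from line to line.

\subsection{Reminders and preliminaries}

Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $X$. We are concerned with the system
\begin{equation}\label{eq:sys}
y_t(t)=Ay(t)+Bu(t),\quad t\in\mathbb{R}^+,
\end{equation}
called the pair $[A,B]$, under two assumptions. The first one is:
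\begin{enumerate}
\item[$(H_1)$] There are $\omega\geq0$ and an equivalent Hilbert norm on $X$ in which $S(t)$ has norm at most $e^{\omega t}$ for all $t\geq0$.
\end{enumerate}
It holds for every semigroup obtained from the Lumer--Phillips theorem. It also holds for every $C_0$-group: take $\int_0^\infty e^{-2\omega t}\|S(t)x\|^2dt$, with $\omega$ large, as the squared norm.

Fix a large $\rho_0$ (under $(H_1)$, take $\rho_0>\omega$). For $s\geq0$, let $X_s:=D((\rho_0I-A)^s)$. For $s<0$, let $X_s$ be the completion of $X$ for the norm $\|(\rho_0I-A)^sx\|$. Then $X_{-1}$ is the dual of $D(A^*)$ with pivot $X$. The extensions of $A$ and $S(\cdot)$ to these spaces are written $\tA$ and $\tS(\cdot)$. The generator of $\tS(\cdot)$ on $X_{-1/2}$, whose domain is $X_{1/2}$, is written $\mathcal{A}$. The second assumption is:
\begin{enumerate}
\item[$(H_2)$] $B\in\cL(U;X_{-1})$, that is, $B^*\in\cL(D(A^*);U)$.
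\end{enumerate}
Recall that $B$ is \emph{admissible} in $X$ when every $L^2$ control produces a solution that is continuous in $X$ (see \cite[Chapter 4]{TW}). We never assume this. The following definition, introduced in \cite{LWXY} for admissible $B$, is meaningful under $(H_2)$ alone.

\begin{definition}\label{def:stab}
Let $\alpha>0$. We call $[A,B]$ \emph{$\alpha$-stabilizable in $X$} if there are a $C_0$-semigroup $\cT(\cdot)$ on $X$ with generator $M$, a feedback law $K\in\cL(D(M);U)$ and a constant $C$ such that
\begin{enumerate}
\item[$(a)$] $\|\cT(t)\|\leq Ce^{-\alpha t}$ for $t\geq0$;
\item[$(b)$] $Mx=\tA x+BKx$ for $x\in D(M)$;
\item[$(c)$] $\|K\cT(\cdot)x\|_{\cU}\leq C\|x\|$ for $x\in D(M)$.
\end{enumerate}
The pair is \emph{stabilizable} if this holds for some $\alpha>0$, and \emph{rapidly stabilizable} if it holds for all $\alpha>0$.
\end{definition}

Without admissibility, only some controls keep the state in $X$.

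\begin{definition}\label{def:law}
A \emph{trajectory} on $[0,T]$ is a couple $(y,u)\in C([0,T];X)\times L^2(0,T;U)$ such that
\[
y(t)=S(t)y(0)+\int_0^t\tS(t-s)Bu(s)\,ds\quad\mbox{in }X_{-1},\quad t\in[0,T].
\]
A \emph{linear law} $(G,F)$ on $[0,T]$ is a bounded linear map $x\mapsto(G(\cdot)x,Fx)$ from $X$ to $C([0,T];X)\times L^2(0,T;U)$, whose values are trajectories, with $G(0)=I$. On $[0,+\infty)$, both notions are defined by restriction to each $[0,T]$.
\end{definition}

\subsection{Problems and motivation}

Ma, Tr\'elat, Wang and Yu \cite{MTWY} consider analytic semigroups that admit a splitting into a stable part and a part with bounded generator, together with $B\in\cL(U;X_{-\gamma})$, $\gamma<1$. For $\gamma\geq\frac12$, the open loop is well-posed in $X_{-1/2}$ but possibly not in $X$. They prove that stabilizability in $X_{-1/2}$ is nevertheless equivalent to stabilizability in $X$ by a bounded feedback. Both are equivalent to the validity, for some $\alpha>0$, of the Hautus inequality
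\begin{equation}\label{eq:hautus}
\|\varphi\|^2\leq C(\alpha)\big(\|(\lambda I-A^*)\varphi\|^2+\|B^*\varphi\|_U^2\big),\quad\lambda\in\mathbb{C}^+_{-\alpha},\ \varphi\in D(A^*).
\end{equation}
A system can thus be stabilized in a space where it is ill-posed. Their proof uses parabolic smoothing, and we ask what happens when there is none.
\begin{enumerate}
\item[$(P1)$] Which property characterizes stabilizability in $X$ when $B$ is not admissible and $S(\cdot)$ is not analytic?
\item[$(P2)$] In that situation, does stabilizability still pass from $X_{-1/2}$ to $X$, and is \eqref{eq:hautus} still sufficient?
\end{enumerate}
Two basic models lead to these problems: the multidimensional wave equation with Neumann control in $H^1\times L^2$, and the Schr\"odinger equation with Dirichlet control in $L^2$. In these physical state spaces admissibility fails in general, and the usual Riccati and Gramian theorems do not apply.

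\subsection{Main results and novelties}

Our main result answers $(P1)$ for the semigroups satisfying $(H_1)$.

\begin{theorem}\label{thm:main}
Assume $(H_1)$ and $(H_2)$. Then $(i)$, $(ii)$ and $(iii)$ are equivalent.
\begin{enumerate}
\item[$(i)$] $[A,B]$ is stabilizable in $X$.
\item[$(ii)$] For some $T>0$, there is a linear law $(G,F)$ on $[0,T]$ with $\|G(T)\|<1$.
\item[$(iii)$] There are a self-adjoint $W\in\cL(X)$, $W\geq0$, and $C>0$ such that
\begin{equation}\label{eq:mult}
\|\varphi\|^2+2\re\langle WA^*\varphi,\varphi\rangle\leq C\|B^*\varphi\|_U^2\quad\mbox{for all }\varphi\in D(A^*).
\end{equation}
\end{enumerate}
Moreover, if $\alpha>0$ and some linear law satisfies $\|G(T)\|<e^{-\alpha T}$, then $[A,B]$ is $\alpha$-stabilizable in $X$.
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[$(i)$] Integrating \eqref{eq:mult} along $\varphi(t)=S^*(t)\varphi$ gives
\[
\int_0^T\|\varphi(t)\|^2dt+\Big[\langle W\varphi(t),\varphi(t)\rangle\Big]_0^T\leq C\int_0^T\|B^*\varphi(t)\|_U^2dt.
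\]
This is the form of the estimates given by the multiplier method, so we call $W$ a \emph{multiplier}. The theorem says that this method, with operator multipliers, detects every stabilizable pair satisfying $(H_1)$ and $(H_2)$.
\item[$(ii)$] Static feedback loses nothing in speed. For a stabilizable pair, the supremum of the closed-loop decay rates equals the supremum of $-T^{-1}\ln\|G(T)\|$ over all $T$ and all linear laws. The closed loop that we construct has a coercive quadratic Lyapunov functional (see \eqref{eq:lyap}).
\item[$(iii)$] The implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ hold for every $C_0$-semigroup. We do not know whether $(H_1)$ can be removed from $(iii)\Rightarrow(i)$.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor:group}
Assume $(H_2)$, and let $A$ generate a $C_0$-group with $\|S(-t)\|\leq Ce^{\kappa t}$ for $t\geq0$, where $\kappa\geq0$. Then $(i)$, $(ii)$ and $(iii)$ are equivalent.
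\begin{enumerate}
\item[$(i)$] $[A,B]$ is $\alpha$-stabilizable in $X$ for some $\alpha>\kappa$.
\item[$(ii)$] For some $T>0$, there is a linear law with $G(T)=0$.
\item[$(iii)$] $[A,B]$ is rapidly stabilizable in $X$.
\end{enumerate}
In particular, if $A$ is skew-adjoint, stabilizability implies rapid stabilizability.
\end{corollary}

The next two theorems answer $(P2)$. Its first question has a positive answer under $(H_1)$, and its second question has a negative answer.

\begin{theorem}\label{thm:transfer}
Assume $(H_1)$, and let $B\in\cL(U;X_{-\gamma})$ with $\gamma<1$. If $[\mathcal{A},B]$ is $\alpha$-stabilizable in $X_{-1/2}$, then $[A,B]$ is $\beta$-stabilizable in $X$ for each $\beta\in(0,\alpha)$.
\end{theorem}

\begin{theorem}\label{thm:counter}
There are a skew-adjoint operator $A$ with compact resolvent and a scalar control operator $B\in\bigcap_{\gamma>0}\cL(\mathbb{C};X_{-\gamma})$ with the following properties.
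\begin{enumerate}
\item[$(i)$] There is $C>0$ such that, for each $x\in X$, some trajectory on $[0,2\pi]$ satisfies $y(0)=x$, $y(2\pi)=0$ and $\max_t\|y(t)\|+\|u\|_{L^2(0,2\pi)}\leq C\|x\|$.
\item[$(ii)$] The Hautus inequality \eqref{eq:hautus} holds for every $\alpha>0$.
\item[$(iii)$] $[A,B]$ is not stabilizable in $X$, even if $(c)$ is deleted from Definition \ref{def:stab}.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[$(i)$] Theorem \ref{thm:transfer} needs no analyticity, no spectral splitting, and no admissibility in either space. It does not contain the theorem of \cite{MTWY}, because our feedback may be unbounded and some analytic semigroups fail $(H_1)$.
\item[$(ii)$] Property $(i)$ of Theorem \ref{thm:counter} implies the exact observability inequality and the finite cost condition of the LQ problem. Hence neither of them implies stabilizability without admissibility. It also shows that linearity cannot be dropped from $(ii)$ of Theorem \ref{thm:main}.
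\end{enumerate}
\end{remark}

\noindent\textbf{Novelties.} To our knowledge, the following points are new.

\medskip
$(i)$ A necessary and sufficient condition for stabilizability, under $(H_1)$, that allows any $B\in\cL(U;X_{-1})$, any spectrum and infinitely many inputs.

\medskip
$(ii)$ The transfer of stabilizability from $X_{-1/2}$ to $X$ without smoothing, and the failure of the classical criteria for control operators lying in every $\cL(\mathbb{C};X_{-\gamma})$, $\gamma>0$.

\medskip
$(iii)$ Rapid stabilization in the physical state space, in dimension at least two, of the Neumann-controlled wave equation and the Dirichlet-controlled Schr\"odinger equation, under the conditions on the control region given in Section \ref{sec:ex}.

\subsection{Comments on related works}

We discuss in turn criteria for stabilizability, rapid stabilization, and the origin of our tools.

For admissible $B$, stabilizability is equivalent to the finite cost condition and to a weak observability inequality \cite{FLT,LWXY,TWX}. For non-admissible $B$, the Riccati theory in \cite{LT00} and the Hautus criteria in \cite{BT,MTWY} rely on analyticity. An LQ theory without well-posedness is developed in \cite{OS}. By Theorem \ref{thm:counter}, its finite cost hypothesis cannot by itself yield an exponentially stable closed-loop $C_0$-semigroup on $X$.

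For groups and bounded $B$, the equivalence of exact controllability and rapid stabilizability is due to Slemrod and Megan (see \cite{Slemrod,Zabczyk}), and our proof of $(i)\Rightarrow(ii)$ in Corollary \ref{cor:group} adapts that classical argument. Gramian feedback laws for admissible $B$ were constructed by Komornik \cite{Komornik}, Urquiza \cite{Urquiza} and Vest \cite{Vest}. They act in the space whose dual norm is the observation norm, which in our examples need not be the physical one. The closest results without admissibility come from Fredholm backstepping \cite{GHXZ,GHMXZ}, and especially from Hayat and Loko \cite{HL}, who do not impose $(c)$. These works give sufficient conditions and explicit feedback laws. They require finitely many inputs and a Riesz basis of eigenvectors, with well separated eigenvalues of bounded multiplicity and superlinear growth. The examples of Section \ref{sec:ex} are outside that framework. For them, boundary damping is known to give \emph{some} exponential rate in suitable geometries \cite{BLR,LT92,LT06}.

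In finite dimension, \eqref{eq:mult} is a standard linear matrix inequality \cite{BEFB}, and $W$ is a storage function in the sense of Willems \cite{Willems}. Our passage from $W$ to a closed loop adapts Phillips' extension of dissipative operators through the Cayley transform \cite{Phillips}. The use of a time cut-off to obtain regular controls is in the spirit of \cite{EZ}. The weighted Cauchy matrix behind Theorem \ref{thm:counter} is of the type used in \cite{GHMXZ}.

\subsection{Structure of the paper}

Section \ref{sec:prelim} relates closed loops, linear laws and multipliers. Section \ref{sec:feedback} builds a feedback law from a coercive multiplier. The main results are proved in Section \ref{sec:proofs} and applied in Section \ref{sec:ex}.

\section{Preliminary results}\label{sec:prelim}

In this section and the next, $S(\cdot)$ is an arbitrary $C_0$-semigroup and only $(H_2)$ is assumed.

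\subsection{Trajectories and closed loops}

Linear combinations, left translates and concatenations of trajectories are trajectories. Multiplication by $e^{\beta t}$ turns a trajectory of $[A,B]$ into one of $[A+\beta I,B]$. For $\varphi\in D(A^*)$ and $\tau,t\geq0$, a trajectory on $[0,+\infty)$ satisfies
\begin{equation}\label{eq:weak}
\langle y(\tau+t),\varphi\rangle=\langle y(\tau),S^*(t)\varphi\rangle+\int_0^t\langle u(\tau+s),B^*S^*(t-s)\varphi\rangle_U\,ds.
\end{equation}

\begin{lemma}\label{lem:closed}
Let $\alpha$, $\cT(\cdot)$, $M$ and $K$ be as in Definition \ref{def:stab}.
\begin{enumerate}
\item[$(i)$] The map $x\mapsto K\cT(\cdot)x$ extends to $\Psi\in\cL(X;\cU)$, and $(\cT,\Psi)$ is a linear law on $[0,+\infty)$.
\item[$(ii)$] For $\beta\in(0,\alpha)$, the pair $[A+\beta I,B]$ is stabilizable in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in D(M)$, the function $\cT(\cdot)x$ is a classical solution of \eqref{eq:sys} in $X_{-1}$, with the continuous control $K\cT(\cdot)x$. This gives a trajectory, and $(i)$ follows from $(c)$ by density. Next,
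\[
\|\Psi x\|_{L^2(n,n+1;U)}\leq\|\Psi\cT(n)x\|_{\cU}\leq Ce^{-\alpha n}\|x\|,\quad n=0,1,\dots
\]
Hence $\|e^{\beta\cdot}\Psi x\|_{\cU}\leq C\|x\|$, and $(ii)$ holds with the generator $M+\beta I$ and the same $K$.
\end{proof}

\subsection{From a linear law to a multiplier}

The controllability Gramian is unbounded when $B$ is not admissible. We replace it by the value of a least squares problem attached to the given law.

\begin{proposition}\label{prop:mult}
Let $(G,F)$ be a linear law on $[0,+\infty)$ with $F\in\cL(X;\cU)$ and $\|G(t)\|\leq Ce^{-\varepsilon t}$ for some $\varepsilon>0$. Then there is a self-adjoint $W\in\cL(X)$, $W\geq0$, such that for all $\eta>0$ and $\varphi\in D(A^*)$,
\begin{equation}\label{eq:eta}
\Big(1+\frac{\|F\|^2}{2\eta}\Big)^{-1}\|\varphi\|^2+2\re\langle W(A^*-\eta I)\varphi,\varphi\rangle\leq\|B^*\varphi\|_U^2.
\end{equation}
\end{proposition}

\begin{proof}
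\emph{Step 1. We define $W$.} For $\varphi\in X$ and $v\in\cU$, put
\[
h_{\varphi,v}(\tau):=G(\tau)^*\varphi-F^*R_\tau v,\qquad
V(\varphi):=\inf_{v\in\cU}\Big(\int_0^\infty\|h_{\varphi,v}(\tau)\|^2d\tau+\|v\|_{\cU}^2\Big).
\]
The function $h_{\varphi,v}$ is weakly continuous, so it is measurable and its norm is lower semicontinuous. Let $\mathcal{V}$ be the space of couples $(F^*R_{(\cdot)}v,v)$, $v\in\cU$, whose first component lies in $L^2(\mathbb{R}^+;X)$. It is closed in $L^2(\mathbb{R}^+;X)\times\cU$, because $v_n\to v$ implies $F^*R_\tau v_n\to F^*R_\tau v$ for every $\tau$.

The map $J\varphi:=(G(\cdot)^*\varphi,0)$ is bounded from $X$ to $L^2(\mathbb{R}^+;X)\times\cU$, and $V(\varphi)$ is the squared distance from $J\varphi$ to $\mathcal{V}$. The infimum is therefore attained, and
\[
V(\varphi)=\langle W\varphi,\varphi\rangle,\qquad W:=J^*(I-P_{\mathcal{V}})J\geq0,
\]
where $P_{\mathcal{V}}$ is the orthogonal projection onto $\mathcal{V}$.

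\medskip
\emph{Step 2. We estimate $V$ along $S^*(\cdot)$.} Fix $\varphi\in D(A^*)$, a minimizer $v$ for $V(\varphi)$, and $t>0$. Define $b_t\in\cU$ by $b_t(s):=B^*S^*(t-s)\varphi$ for $s<t$ and $b_t(s):=0$ for $s\geq t$. Applying \eqref{eq:weak} to $(G(\cdot)x,Fx)$ for every $x\in X$ gives
\[
G(\tau+t)^*\varphi=G(\tau)^*S^*(t)\varphi+F^*R_\tau b_t.
\]
Consequently,
\[
h_{\varphi,v}(\tau+t)=h_{S^*(t)\varphi,\,R_tv-b_t}(\tau),\quad\tau\geq0.
\]
The functions $R_tv$ and $b_t$ live on disjoint intervals, so $\|R_tv-b_t\|_{\cU}^2=\|v\|_{\cU}^2+\|b_t\|_{\cU}^2$. Using $R_tv-b_t$ as a competitor for $V(S^*(t)\varphi)$, we obtain
\[
V(S^*(t)\varphi)-V(\varphi)+\int_0^t\|h_{\varphi,v}(\tau)\|^2d\tau\leq\int_0^t\|B^*S^*(s)\varphi\|_U^2ds.
\]
Divide by $t$ and let $t\to0^+$. Since $h_{\varphi,v}(0)=\varphi-F^*v$, lower semicontinuity yields
\begin{equation}\label{eq:diss}
2\re\langle WA^*\varphi,\varphi\rangle+\|\varphi-F^*v\|^2\leq\|B^*\varphi\|_U^2.
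\end{equation}

\medskip
\emph{Step 3. We conclude.} We have $\|\varphi\|\leq\|\varphi-F^*v\|+\|F\|\|v\|_{\cU}$ and $\|v\|_{\cU}^2\leq\langle W\varphi,\varphi\rangle$. By the Cauchy--Schwarz inequality,
\[
\|\varphi\|^2\leq\Big(1+\frac{\|F\|^2}{2\eta}\Big)\big(\|\varphi-F^*v\|^2+2\eta\langle W\varphi,\varphi\rangle\big).
\]
Together with \eqref{eq:diss}, this is \eqref{eq:eta}.
\end{proof}

\section{Stabilizability from a coercive multiplier}\label{sec:feedback}

In finite dimension one would take $K=-B^*W^{-1}$. Here we have no information on whether $W^{-1}$ maps closed-loop states into the domain of $B^*$. We therefore construct $M$ and $K$ together.

\begin{proposition}\label{prop:feedback}
Let $\alpha>0$, and let $W\in\cL(X)$ be self-adjoint and coercive, with
\begin{equation}\label{eq:coercive}
2\re\langle W(A^*+\alpha I)\varphi,\varphi\rangle\leq\|B^*\varphi\|_U^2\quad\mbox{for all }\varphi\in D(A^*).
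\end{equation}
Then $[A,B]$ is $\alpha$-stabilizable in $X$, with $M$ and $K$ such that
\begin{equation}\label{eq:lyap}
2\re\langle W^{-1}(M+\alpha I)x,x\rangle+\|Kx\|_U^2\leq0\quad\mbox{for all }x\in D(M).
\end{equation}
\end{proposition}

\begin{proof}
Write $A_\alpha:=A+\alpha I$ and $|x|:=\|W^{-1/2}x\|$, an equivalent Hilbert norm.

\medskip
\emph{Step 1. We solve a discrete-time problem.} By \eqref{eq:coercive}, for $\varphi\in D(A^*)$,
\[
\|W^{1/2}(I+A_\alpha^*)\varphi\|^2\leq\|W^{1/2}(I-A_\alpha^*)\varphi\|^2+2\|B^*\varphi\|_U^2.
\]
Hence
\[
E\big(W^{1/2}(I-A_\alpha^*)\varphi,\,-\sqrt2B^*\varphi\big):=W^{1/2}(I+A_\alpha^*)\varphi
\]
defines a linear contraction from a subspace of $X\times U$ to $X$. Extend it by continuity to the closure of this subspace, and by zero on the orthogonal complement. Define $\Theta\in\cL(X)$ and $L\in\cL(X;U)$ by $E^*W^{-1/2}f=(W^{-1/2}\Theta f,Lf)$. Since $\|E^*\|\leq1$,
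\begin{equation}\label{eq:contr}
|\Theta f|^2+\|Lf\|_U^2\leq|f|^2,\quad f\in X.
\end{equation}
Pairing the definition of $E$ with $W^{-1/2}f$, we get
\[
\langle f,(I+A_\alpha^*)\varphi\rangle=\langle\Theta f,(I-A_\alpha^*)\varphi\rangle-\sqrt2\langle Lf,B^*\varphi\rangle_U,\quad\varphi\in D(A^*).
\]
This means that, in $X_{-1}$,
\begin{equation}\label{eq:CN}
\Theta f-f=(\tA+\alpha I)(\Theta f+f)+\sqrt2BLf.
\end{equation}

\medskip
\emph{Step 2. We define the closed loop.} The operator $I+\Theta$ is injective. Indeed, if $\Theta f=-f$, then $Lf=0$ by \eqref{eq:contr}, and \eqref{eq:CN} becomes $-2f=0$. We may thus put $D(M):=(I+\Theta)X$ and, for $x=\Theta f+f$,
\[
(M+\alpha I)x:=\Theta f-f,\qquad Kx:=\sqrt2Lf.
\]
Then \eqref{eq:CN} is condition $(b)$ of Definition \ref{def:stab}. By \eqref{eq:contr},
\[
2\re\langle W^{-1}(M+\alpha I)x,x\rangle=2\big(|\Theta f|^2-|f|^2\big)\leq-\|Kx\|_U^2,
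\]
which is \eqref{eq:lyap}.

\medskip
\emph{Step 3. We check the remaining conditions.} The operator $M+\alpha I$ is dissipative for $|\cdot|$. Since $x-(M+\alpha I)x=2f$, the operator $I-(M+\alpha I)$ is onto, and $K$ is bounded for the graph norm of $M$. In a Hilbert space, a dissipative operator with this range condition is densely defined and generates a contraction semigroup \cite[Chapter 1, Theorems 4.3 and 4.6]{Pazy}. So $M$ generates a semigroup with $|\cT(t)x|\leq e^{-\alpha t}|x|$, which gives $(a)$. Finally, for $x\in D(M)$, \eqref{eq:lyap} gives $\frac{d}{dt}|\cT(t)x|^2\leq-\|K\cT(t)x\|_U^2$. Integration gives $(c)$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:group}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\alpha>0$, consider the following property: there are a self-adjoint $W\in\cL(X)$, $W\geq0$, and $c>0$ with
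\begin{equation}\label{eq:alpha}
c\|\varphi\|^2+2\re\langle W(A^*+\alpha I)\varphi,\varphi\rangle\leq\|B^*\varphi\|_U^2,\quad\varphi\in D(A^*).
\end{equation}
It implies $(iii)$. Conversely, $(iii)$ implies it for all small $\alpha$, after rescaling $W$.

\medskip
\emph{Step 1. We show $(i)\Rightarrow(ii)$.} Restrict the law $(\cT,\Psi)$ of Lemma \ref{lem:closed} to $[0,T]$, with $T$ large.

\medskip
\emph{Step 2. We show that $\|G(T)\|<e^{-\alpha T}$ implies \eqref{eq:alpha}.} Choose $\eta>0$ so that $\beta:=\alpha+\eta$ still satisfies $\|G(T)\|<e^{-\beta T}$. Extend the law to $[0,+\infty)$ by
\[
G(nT+s):=G(s)G(T)^n,\qquad(Fx)(nT+s):=(FG(T)^nx)(s),
\]
for integers $n\geq0$ and $s\in[0,T)$. Then $(e^{\beta\cdot}G,e^{\beta\cdot}F)$ is a linear law for $[A+\beta I,B]$. Since $e^{\beta T}\|G(T)\|<1$, it meets the assumptions of Proposition \ref{prop:mult}. Inequality \eqref{eq:eta} for $A+\beta I$ is \eqref{eq:alpha}.

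\medskip
\emph{Step 3. We show that \eqref{eq:alpha} implies $\alpha$-stabilizability.} Write the norm in $(H_1)$ as $\|W_0^{-1/2}x\|$, with $W_0\in\cL(X)$ coercive. Then $\|W_0^{-1/2}S(t)W_0^{1/2}\|\leq e^{\omega t}$. Taking adjoints gives $\|W_0^{1/2}S^*(t)\varphi\|\leq e^{\omega t}\|W_0^{1/2}\varphi\|$, and so
\[
\re\langle W_0A^*\varphi,\varphi\rangle\leq\omega\langle W_0\varphi,\varphi\rangle,\quad\varphi\in D(A^*).
\]
Take $\delta>0$ with $2\delta(\omega+\alpha)\|W_0\|\leq c$. The coercive operator $W+\delta W_0$ satisfies \eqref{eq:coercive}, and Proposition \ref{prop:feedback} applies.

\medskip
Steps 2 and 3 prove $(ii)\Rightarrow(iii)\Rightarrow(i)$ and the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:group}]
A group satisfies $(H_1)$, so $(ii)\Rightarrow(iii)$ follows from the last assertion of Theorem \ref{thm:main}. The implication $(iii)\Rightarrow(i)$ is trivial. Assume $(i)$. Since $\alpha>\kappa$, we have $\|S(-T)\cT(T)\|<1$ for $T$ large. Put $Z:=(I-S(-T)\cT(T))^{-1}$ and
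\[
G(t):=\big(\cT(t)-S(t-T)\cT(T)\big)Z,\qquad Fx:=(\Psi Zx)|_{(0,T)}.
\]
Each $(G(\cdot)x,Fx)$ is the difference of a closed-loop trajectory and an uncontrolled one. Moreover, $G(0)=I$ and $G(T)=0$. This proves $(ii)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}

\begin{proof}
We may increase $\gamma$ and assume $\gamma\in(\frac12,1)$. It is enough to prove the following claim.

\medskip
\emph{Claim. If $[\mathcal{A},B]$ is stabilizable in $X_{-1/2}$, then $[A,B]$ has a linear law in $X$ on $[0,+\infty)$ with $\sup_{t\geq0}\|G(t)\|<+\infty$.}

\medskip
Indeed, let $\beta<\beta'<\alpha$. By $(ii)$ of Lemma \ref{lem:closed}, used in $X_{-1/2}$, the claim applies to $A+\beta'I$ (with $\rho_0+\beta'$ in place of $\rho_0$, so that the spaces $X_s$ are unchanged). We get a linear law for $[A,B]$ with $\|G(T)\|\leq Ce^{-\beta'T}$. This is less than $e^{-\beta T}$ for large $T$, and Theorem \ref{thm:main} concludes.

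Let $\Lambda$ be the positive self-adjoint operator in $X_{-1/2}$ with domain $X_{1/2}$ and $\|\Lambda x\|_{X_{-1/2}}=\|x\|_{X_{1/2}}$. It is boundedly invertible. By Kato's theorem \cite{Kato}, two maximal accretive operators with the same domain have fractional powers of order $\theta\in[0,1]$ with the same domain. For a positive self-adjoint operator these domains are the complex interpolation spaces, which do not depend on the choice of equivalent norms. Since $\rho_0I-\mathcal{A}$ is maximal accretive in an equivalent Hilbert norm by $(H_1)$, we obtain
\begin{equation}\label{eq:interp}
D(\Lambda^\theta)=[X_{-1/2},X_{1/2}]_\theta=X_{\theta-1/2},\quad\theta\in[0,1],
\end{equation}
with equivalent norms. The claim is proved in three steps.

\medskip
\emph{Step 1. We construct a law in $X_{-1/2}$.} Let $(\cT,\Psi)$ be the closed-loop law in $X_{-1/2}$ given by Lemma \ref{lem:closed}. Fix a smooth $\chi$ with $\chi(0)=1$, $\chi(1)=0$ and $\chi'$ compactly supported in $(0,1)$. For $x\in X_{-1/2}$, put
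\[
f(t):=-\chi'(t)\tS(t)x,\qquad z(t):=\int_0^t\cT(t-s)f(s)\,ds,\qquad u:=\int_0^1R_s\Psi f(s)\,ds,
\]
where the last integral is taken in $\cU$. Extend these functions by zero to $t<0$. Since $(\cT,\Psi)$ is a linear law, Fubini's theorem gives
\begin{equation}\label{eq:z}
z(t)=\int_0^t\tS(t-s)\big(f(s)+Bu(s)\big)ds.
\end{equation}
As $\int_0^t\tS(t-s)f(s)ds=(1-\chi(t))\tS(t)x$, it follows that
\begin{equation}\label{eq:y}
y(t):=\chi(t)\tS(t)x+z(t)=\tS(t)x+\int_0^t\tS(t-s)Bu(s)\,ds.
\end{equation}
The functions $z$ and $u$ are linear in $x$, and
\begin{equation}\label{eq:low}
\sup_{t\geq0}\|z(t)\|_{X_{-1/2}}+\|u\|_{\cU}\leq C\|f\|_{L^1(0,1;X_{-1/2})}\leq C\|x\|_{X_{-1/2}}.
\end{equation}

\medskip
\emph{Step 2. We treat regular data.} Let $x\in X_{1/2}$. Then $f\in C_c^1((0,1);X_{-1/2})$, with $C^1$ norm at most $C\|x\|_{X_{1/2}}$. The map $f\mapsto(z,u)$ commutes with small translations. Applying the first inequality of \eqref{eq:low} to difference quotients, we find $z\in C^1(\mathbb{R};X_{-1/2})$, $u\in H^1(\mathbb{R};U)$, $u(0)=0$, and
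\begin{equation}\label{eq:high}
\sup_{t\geq0}\|z'(t)\|_{X_{-1/2}}+\|u\|_{H^1(\mathbb{R};U)}\leq C\|x\|_{X_{1/2}}.
\end{equation}
Put $N:=(\rho_0I-\tA)^{-1}B\in\cL(U;X_{1-\gamma})$. By \eqref{eq:z}, $z'=\tA z+Bu+f$, so
\[
z-Nu=(\rho_0I-\tA)^{-1}(\rho_0z-z'+f).
\]
Thus $z-Nu$ is continuous in $X_{1/2}$, and
\begin{equation}\label{eq:lift}
\sup_{t\geq0}\|z(t)-Nu(t)\|_{X_{1/2}}\leq C\|x\|_{X_{1/2}}.
\end{equation}
In particular, $z$ is continuous in $X$. Interpolating between \eqref{eq:low} and \eqref{eq:high}, and using the Sobolev embedding, we also get
\begin{equation}\label{eq:Lp}
\|u\|_{L^p(\mathbb{R};U)}\leq C(p)\|u\|_{H^{1/2}(\mathbb{R};U)}\leq C(p)\|x\|,\quad x\in X,\ 2\leq p<+\infty.
\end{equation}

\medskip
\emph{Step 3. We bound $z$ in $X$.} We cannot interpolate \eqref{eq:lift} directly, since $u$ has no pointwise bound for $x\in X_{-1/2}$. We replace $Nu$ by
\[
q(t):=\int_0^tk(t-s)u(s)\,ds,\qquad k(t):=\Lambda e^{-t\Lambda}N.
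\]
By \eqref{eq:interp}, $\Lambda^{3/2-\gamma}N\in\cL(U;X_{-1/2})$ and $X=D(\Lambda^{1/2})$. The spectral theorem then gives, for some $c>0$,
\[
\|k(t)\|_{\cL(U;X_{-1/2})}\leq Ct^{\frac12-\gamma}e^{-ct},\qquad\|k(t)\|_{\cL(U;X)}\leq Ct^{-\gamma}e^{-ct}.
\]
The first bound is square integrable because $\gamma<1$. With \eqref{eq:low}, it yields
\[
\sup_{t\geq0}\|z(t)-q(t)\|_{X_{-1/2}}\leq C\|x\|_{X_{-1/2}}.
\]
For $x\in X_{1/2}$, integration by parts gives $Nu(t)-q(t)=\int_0^te^{-(t-s)\Lambda}Nu'(s)ds$. Hence $\Lambda(Nu-q)(t)=\int_0^tk(t-s)u'(s)ds$. With \eqref{eq:high} and \eqref{eq:lift}, this yields
\[
\sup_{t\geq0}\|z(t)-q(t)\|_{X_{1/2}}\leq C\|x\|_{X_{1/2}}.
\]
Interpolating the linear map $x\mapsto z(t)-q(t)$ for each fixed $t$, we obtain $\sup_t\|z(t)-q(t)\|\leq C\|x\|$ for $x\in X$.

The second bound on $k$ lies in $L^{p/(p-1)}(\mathbb{R}^+)$ when $p>(1-\gamma)^{-1}$. So \eqref{eq:Lp} and H\"older's inequality give $\sup_t\|q(t)\|\leq C\|x\|$. Therefore $\sup_t\|z(t)\|\leq C\|x\|$. By Step 2 and the density of $X_{1/2}$ in $X$, the function $z$ is continuous in $X$ for every $x\in X$. By \eqref{eq:y}, the map $x\mapsto(y,u)$ is the law required in the claim.
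\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

For a $2\pi$-periodic function $v$, write $\widehat v(\nu):=\frac1{2\pi}\int_0^{2\pi}e^{-\ii\nu t}v(t)dt$. We use Banach's theorem on lacunary coefficients \cite[Chapter XII, Section 7]{Zygmund}: there is an absolute constant $C_0$ such that, for each $(a_j)_{j\geq1}\in\ell^2$, some continuous periodic $v$ satisfies $\widehat v(2^j)=a_j$ for all $j$ and $\|v\|_\infty\leq C_0\|a\|_{\ell^2}$. After convolution with a de la Vall\'ee Poussin kernel, it takes the following form.

\begin{lemma}\label{lem:banach}
For $a\in\mathbb{C}^k$, there is a trigonometric polynomial $v$ of degree at most $2^{k+1}$ with $\widehat v(2^j)=a_j$ for $1\leq j\leq k$ and $\|v\|_\infty\leq3C_0\|a\|_{\ell^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Step 1. We define the pair.} Let $X$ have an orthonormal basis $(e_n)$ indexed by $n=(k,j)$, with $k\geq3$ and $0\leq j\leq k$. Put $\mu_k:=2^{k^2}$ and
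\[
\lambda_{k,0}:=\mu_k,\qquad\lambda_{k,j}:=\mu_k+2^j\ \ (1\leq j\leq k),\qquad b_{k,j}:=2^{k-j}\ \ (0\leq j\leq k).
\]
Let $Ae_n:=\ii\lambda_ne_n$, with its natural domain, and $Bu:=u\sum_nb_ne_n$. Then $A$ is skew-adjoint with compact resolvent. For every $\gamma>0$,
\[
\sum_nb_n^2\lambda_n^{-2\gamma}\leq2\sum_k4^k2^{-2\gamma k^2}<+\infty,
\]
so $B\in\cL(\mathbb{C};X_{-\gamma})$. The interval $I_k:=[\mu_k-2^{k+1},\mu_k+2^{k+1}]$ contains all the $\lambda_{k,j}$, and
\begin{equation}\label{eq:gap}
\operatorname{dist}(I_k,I_l)\geq\tfrac12\max(\mu_k,\mu_l)\geq\tfrac12\,2^{(k^2+l^2)/2},\quad k\neq l.
\end{equation}

\medskip
\emph{Step 2. We prove $(iii)$.} Suppose that $\cT(\cdot)$, $M$ and $K$ satisfy $(a)$ and $(b)$ of Definition \ref{def:stab}. Since $S(\cdot)$ is unitary, $\Pi x:=\int_0^\infty\cT(t)S(-t)x\,dt$ defines a bounded operator. For each index $m$, the vector $\zeta:=\Pi e_m$ equals $(\ii\lambda_mI-M)^{-1}e_m$. By $(b)$, its coordinates satisfy
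\[
\ii(\lambda_m-\lambda_n)\zeta_n-b_nK\zeta=\delta_{nm}.
\]
Taking $n=m$ gives $K\zeta=-1/b_m$. Hence
\[
|\langle\Pi e_m,e_n\rangle|=\frac{b_n}{b_m|\lambda_m-\lambda_n|},\quad n\neq m.
\]
For $n=(k,0)$ and $m=(k,j)$ with $1\leq j\leq k$, the right side equals $1$. So $\|\Pi^*e_{k,0}\|^2\geq k$ for every $k$, which contradicts the boundedness of $\Pi$.

\medskip
\emph{Step 3. We prove $(i)$.} Let $x\in X$, and write $x^k:=(x_{k,j})_{0\leq j\leq k}$. By Lemma \ref{lem:banach}, choose a trigonometric polynomial $v_k$ of degree at most $2^{k+1}$ with
\[
\widehat v_k(2^j)=\frac{\ii}{2\pi}x_{k,j}\quad(1\leq j\leq k),\qquad\|v_k\|_\infty\leq C\|x^k\|.
\]
On $[0,2\pi]$, put
\[
w_k(t):=v_k(t)-v_k(0)-\frac{t}{2\pi}x_{k,0},\qquad u_k(t):=2^{-k}e^{\ii\mu_kt}w_k'(t).
\]
Then $\|w_k\|_\infty\leq C\|x^k\|$. The function $u_k$ is a trigonometric polynomial with frequencies in $I_k$, and Parseval's identity gives $\|u_k\|_{L^2}\leq C\|x^k\|$. The $u_k$ are mutually orthogonal, so $u:=\sum_ku_k$ satisfies $\|u\|_{L^2}\leq C\|x\|$.

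The solution of \eqref{eq:sys} in $X_{-1}$, with initial state $x$ and control $u$, has coordinates
\[
y_n(t)=e^{\ii\lambda_nt}\Big(x_n+\sum_lp_{n,l}(t)\Big),\qquad p_{n,l}(t):=b_n\int_0^te^{-\ii\lambda_ns}u_l(s)\,ds.
\]
Let $n=(k,j)$, and consider first $l=k$. If $j=0$, then $p_{n,k}=w_k$. If $j\geq1$, then
\[
p_{n,k}(t)=2^{-j}\int_0^te^{-\ii2^js}w_k'(s)\,ds=2^{-j}e^{-\ii2^jt}w_k(t)+\ii\int_0^te^{-\ii2^js}w_k(s)\,ds.
\]
In both cases $p_{n,k}(2\pi)=-x_n$; for $j\geq1$, the first expression equals $2\pi\ii\,\widehat v_k(2^j)$ at $t=2\pi$. The second expression and Bessel's inequality, applied to $w_k\mathbf{1}_{[0,t]}$, give
\[
\sum_{j=0}^k|p_{(k,j),k}(t)|^2\leq C\|x^k\|^2,\quad t\in[0,2\pi].
\]
Now let $l\neq k$. Then $p_{n,l}(2\pi)=0$ by orthogonality. Since $I_l$ contains $2^{l+2}+1$ integers, \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\[
|p_{n,l}(t)|\leq2^k\sum_{\nu\in I_l\cap\mathbb{Z}}\frac{2|\widehat u_l(\nu)|}{|\nu-\lambda_n|}\leq C\,2^{k-k^2/2}\,2^{(l-l^2)/2}\|x\|.
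\]
Altogether, $y(2\pi)=0$, and the blocks $y^k:=(y_{k,j})_{0\leq j\leq k}$ satisfy
\[
\max_{t\in[0,2\pi]}\|y^k(t)\|\leq C\|x^k\|+C(k+1)^{1/2}2^{k-k^2/2}\|x\|.
\]
Thus $\sum_k\max_t\|y^k(t)\|^2\leq C\|x\|^2$. The orthogonal series $\sum_ky^k$ converges uniformly in $X$, and $(i)$ follows.

\medskip
\emph{Step 4. We prove $(ii)$.} Let $\lambda\in\mathbb{C}^+_{-\alpha}$ and $\varphi\in D(A^*)$. Take the trajectory in $(i)$ with $x=\varphi$, and put
\[
\xi:=\int_0^{2\pi}e^{-\bar\lambda t}y(t)\,dt,\qquad\sigma:=\int_0^{2\pi}e^{-\bar\lambda t}u(t)\,dt.
\]
Then $\|\xi\|+|\sigma|\leq Ce^{2\pi\alpha}\|\varphi\|$ and $(\bar\lambda I-\tA)\xi-B\sigma=\varphi$. Pairing with $\varphi$ gives
\[
\|\varphi\|^2=\langle\xi,(\lambda I-A^*)\varphi\rangle-\sigma\,\overline{B^*\varphi},
\]
from which \eqref{eq:hautus} follows.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section, $\Omega\subset\mathbb{R}^d$, $d\geq2$, is a bounded connected open set with smooth boundary and outer normal $\nu$. The control acts on a nonempty open set $\Gamma\subset\partial\Omega$, and $U=L^2(\Gamma)$. Functions on $\Gamma$ are extended by zero to $\partial\Omega$.

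\subsection{Wave equation with Neumann boundary control}

Consider
\begin{equation}\label{eq:wave}
\begin{cases}
y_{tt}=\Delta y&\mbox{in }\mathbb{R}^+\times\Omega,\\
\partial_\nu y=u&\mbox{on }\mathbb{R}^+\times\partial\Omega,
\end{cases}
\end{equation}
with state $(y,y_t)$ in $X:=H^1(\Omega)\times L^2(\Omega)$. Here $A(y_0,y_1)=(y_1,\Delta y_0)$ and $B^*(\varphi_0,\varphi_1)=\varphi_1|_\Gamma$, with
\[
D(A)=D(A^*)=\{y_0\in H^2(\Omega):\partial_\nu y_0=0\}\times H^1(\Omega).
\]
The operator $A$ generates a group with $\|S(t)\|\leq C(1+|t|)$, and $(H_2)$ holds. Trajectories are the weak solutions of \eqref{eq:wave} that are continuous in $X$ and have an $L^2$ control. In general $B$ is not admissible \cite{Tataru}. On a disc, for instance, the boundary traces of the normalized Neumann eigenfunctions are unbounded in $L^2(\partial\Omega)$.

\begin{theorem}\label{thm:wave}
Suppose that one of the following conditions holds:
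\begin{enumerate}
\item[$(i)$] $\Gamma=\partial\Omega$;
\item[$(ii)$] for some $a\in L^\infty(\Gamma)$, $a\geq0$, the damping $u=-a(y_t+y)|_\Gamma$ makes \eqref{eq:wave} exponentially stable in $X$.
\end{enumerate}
Then \eqref{eq:wave} is rapidly stabilizable in $H^1(\Omega)\times L^2(\Omega)$.
\end{theorem}

For case $(i)$ we use Russell's extension method \cite{Russell} together with Tataru's trace theorem, a combination already used for controllability in \cite{BS}.

\begin{lemma}[{\cite[Theorem 2]{Tataru}}]\label{lem:tataru}
If $Y\in H^1_{loc}(\mathbb{R}^{1+d})$ solves $Y_{tt}=\Delta Y$, then its normal derivative on the time-like hypersurface $\mathbb{R}\times\partial\Omega$ belongs to $L^2_{loc}(\mathbb{R}\times\partial\Omega)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
Corollary \ref{cor:group} applies with every $\kappa>0$, so it suffices to prove stabilizability. By Theorem \ref{thm:main}, it suffices to find a linear law with $\|G(T)\|<1$.

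\medskip
\emph{Case $(i)$.} Choose a ball of radius $r$ containing $\overline\Omega$, and a bounded extension operator from $X$ to $H^1(\mathbb{R}^d)\times L^2(\mathbb{R}^d)$ whose values are supported in this ball. For $x\in X$, let $Y$ be the free wave in $\mathbb{R}^d$ with the extended data. Put
\[
G(t)x:=(Y(t),Y_t(t))|_\Omega,\qquad Fx:=\partial_\nu Y|_{(0,T)\times\partial\Omega}.
\]
The normal derivative is defined by Green's formula in $\mathbb{R}\times\Omega$, so it depends continuously on $x$ as a distribution. By Lemma \ref{lem:tataru} and the closed graph theorem, $F$ is bounded into $L^2(0,T;U)$. Thus $(G,F)$ is a linear law on every $[0,T]$.

Inside the cone $|\xi|<t$, the fundamental solution of the wave equation is $c_d(t^2-|\xi|^2)^{(1-d)/2}$, with $c_d=0$ for odd $d\geq3$. For $|\xi|\leq2r$ and $t\geq4r$, this function and its derivatives of order at most two are $O(t^{1-d})$. Hence $\|G(T)\|\leq CT^{1-d}$ for $T\geq4r$, and this is less than $1$ for large $T$.

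\medskip
\emph{Case $(ii)$.} Regular solutions of the damped equation satisfy
\[
\frac{d}{dt}\Big(\int_\Omega\big(|y_t|^2+|\nabla y|^2\big)+\int_\Gamma a|y|^2\Big)=-2\int_\Gamma a|y_t|^2.
\]
Hence the norm of $u=-a(y_t+y)$ in $L^2(0,T;U)$ is at most $C(T)\|(y(0),y_t(0))\|$. By density, the damped solutions form a linear law. Exponential stability gives $\|G(T)\|<1$ for large $T$.
\end{proof}

\subsection{Schr\"odinger equation with Dirichlet boundary control}

We now take the conservative counterpart of the heat equation treated in \cite{MTWY}:
\begin{equation}\label{eq:schr}
\begin{cases}
y_t=\ii\Delta y&\mbox{in }\mathbb{R}^+\times\Omega,\\
y=u&\mbox{on }\mathbb{R}^+\times\partial\Omega.
\end{cases}
\end{equation}
Let $X:=L^2(\Omega)$ and $A:=\ii\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, so that $X_{-1/2}=H^{-1}(\Omega)$. The control operator is $B=-\tA\mathcal{D}$, where $\mathcal{D}u$ is the harmonic extension of $u$. We recall two known facts.
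\begin{enumerate}
\item[$(f_1)$] $\mathcal{D}\in\cL(U;X_s)$ for $s<\frac14$ \cite[Section 3.1]{LT00}. Hence $B\in\cL(U;X_{-\gamma})$ for $\gamma>\frac34$.
\item[$(f_2)$] $B$ is admissible in $H^{-1}(\Omega)$. Moreover, \eqref{eq:schr} is exactly controllable in $H^{-1}(\Omega)$, with controls in $L^2(0,T;U)$, if
\begin{equation}\label{eq:geom}
\Gamma\supset\{\xi\in\partial\Omega:(\xi-\xi_0)\cdot\nu(\xi)>0\}\quad\mbox{for some }\xi_0\in\mathbb{R}^d
\end{equation}
(see \cite{Machtyngier}, and \cite{Lebeau} for microlocal conditions).
\end{enumerate}

\begin{theorem}\label{thm:schr}
Suppose that \eqref{eq:schr} is exactly controllable in $H^{-1}(\Omega)$ in some time $T$, with controls in $L^2(0,T;U)$, as is the case under \eqref{eq:geom}. Then it is rapidly stabilizable in $L^2(\Omega)$, although $B$ is not admissible in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
The null control of minimal norm is a bounded linear function of the initial state in $H^{-1}(\Omega)$. By the admissibility in $(f_2)$, it defines a linear law in $H^{-1}(\Omega)$ with $G(T)=0$. Corollary \ref{cor:group} shows that $[\mathcal{A},B]$ is rapidly stabilizable in $X_{-1/2}$. By $(f_1)$ and Theorem \ref{thm:transfer}, $[A,B]$ is rapidly stabilizable in $X$.

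Let $(\phi_n)$ be the Dirichlet eigenfunctions, normalized in $L^2(\Omega)$. The observability inequality dual to exact controllability in $H^{-1}(\Omega)$ gives
\[
\int_0^T\|B^*S^*(t)\phi_n\|_U^2\,dt\geq c\,\|\nabla\phi_n\|_{L^2(\Omega)}^2\longrightarrow+\infty.
\]
Admissibility in $L^2(\Omega)$ would keep the left side bounded \cite[Theorem 4.4.3]{TW}, so it fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BS} W. D. Bastos and A. Spezamiglio, A note on the controllability for the wave equation in nonsmooth plane domains, \emph{Systems Control Lett.} 55 (2006), 17--20.

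\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.

\bibitem{EZ} S. Ervedoza and E. Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1375--1401.

\bibitem{FLT} F. Flandoli, I. Lasiecka and R. Triggiani, Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler--Bernoulli boundary control problems, \emph{Ann. Mat. Pura Appl.} 153 (1988), 307--382.

\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang and C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.

\bibitem{GHXZ} L. Gagnon, A. Hayat, S. Xiang and C. Zhang, Fredholm backstepping for critical operators and application to rapid stabilization for the linearized water waves, arXiv:2202.08321.

\bibitem{HL} A. Hayat and E. Loko, Rapid stabilization of general linear systems with F-equivalence, arXiv:2603.04031.

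\bibitem{Kato} T. Kato, A generalization of the Heinz inequality, \emph{Proc. Japan Acad.} 37 (1961), 305--308.

\bibitem{Komornik} V. Komornik, Rapid boundary stabilization of linear distributed systems, \emph{SIAM J. Control Optim.} 35 (1997), 1591--1613.

\bibitem{LT92} I. Lasiecka and R. Triggiani, Uniform stabilization of the wave equation with Dirichlet or Neumann feedback control without geometrical conditions, \emph{Appl. Math. Optim.} 25 (1992), 189--224.

\bibitem{LT00} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations I: Abstract Parabolic Systems}, Cambridge University Press, 2000.

\bibitem{LT06} I. Lasiecka and R. Triggiani, Well-posedness and sharp uniform decay rates at the $L_2(\Omega)$-level of the Schr\"odinger equation with nonlinear boundary dissipation, \emph{J. Evol. Equ.} 6 (2006), 485--537.

\bibitem{Lebeau} G. Lebeau, Contr\^ole de l'\'equation de Schr\"odinger, \emph{J. Math. Pures Appl.} 71 (1992), 267--291.

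\bibitem{LWXY} H. Liu, G. Wang, Y. Xu and H. Yu, Characterizations of complete stabilizability, \emph{SIAM J. Control Optim.} 60 (2022), 2040--2069.

\bibitem{MTWY} Y. Ma, E. Tr\'elat, L. Wang and H. Yu, Stabilizability with bounded feedback for analytic linear control systems, arXiv preprint, October 2025.

\bibitem{Machtyngier} E. Machtyngier, Exact controllability for the Schr\"odinger equation, \emph{SIAM J. Control Optim.} 32 (1994), 24--34.

\bibitem{OS} M. R. Opmeer and O. J. Staffans, Optimal control on the doubly infinite continuous time axis and coprime factorizations, \emph{SIAM J. Control Optim.} 52 (2014), 1958--2007.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Phillips} R. S. Phillips, Dissipative operators and hyperbolic systems of partial differential equations, \emph{Trans. Amer. Math. Soc.} 90 (1959), 193--254.

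\bibitem{Russell} D. L. Russell, A unified boundary controllability theory for hyperbolic and parabolic partial differential equations, \emph{Stud. Appl. Math.} 52 (1973), 189--211.

\bibitem{Slemrod} M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, \emph{SIAM J. Control} 12 (1974), 500--508.

\bibitem{Tataru} D. Tataru, On the regularity of boundary traces for the wave equation, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 26 (1998), 185--206.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{Urquiza} J. M. Urquiza, Rapid exponential feedback stabilization with unbounded control operators, \emph{SIAM J. Control Optim.} 43 (2005), 2233--2244.

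\bibitem{Vest} A. Vest, Rapid stabilization in a semigroup framework, \emph{SIAM J. Control Optim.} 51 (2013), 4169--4188.

\bibitem{Willems} J. C. Willems, Dissipative dynamical systems, Parts I and II, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--393.

\bibitem{Zabczyk} J. Zabczyk, \emph{Mathematical Control Theory: An Introduction}, Birkh\"auser, 1992.

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, Vol. II, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
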